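\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,latexsym}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\textit{Proof.} }

\begin{document}

\title{Classification of the Hermitian Limits of\\ Polynomial Normal Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the large $N$ eigenvalue distribution of normal random matrices with
potential $(|z|^2-2\re p(z))/t_0$, $\deg p\le n+1$, when its support collapses
onto the real axis. If $t_0\to0$, $p'(z)\to z$ and
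$(z-\bar p'(p'(z)))/t_0\to W'(z)$, and if the limiting contact set avoids the
boundary of the cut-off, the distribution converges to that of the Hermitian
ensemble with potential $W$. We find the shape of the support before the limit,
for any number of cuts. Conversely, for $n\ge2$, the laws obtained from simple
polynomial curves of degree at most $n$ that collapse onto $[a,b]$ are exactly
the probability densities $M(x)\sqrt{(x-a)(b-x)}$ in which $M$ is a polynomial
of degree at most $2n-2$ whose coefficient of $x^{2n-2}$ is not positive. This
answers a question of Veneziani, Pereira and Marchetti.
\end{abstract}

\section{Introduction and Statement of Results}

Hermitian random matrices are the standard model for the spectra of complicated
quantum systems \cite{Deift}. Normal random matrices, whose eigenvalues fill
regions of the plane, are tied to Hele-Shaw flows, conformal maps and integrable
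hierarchies \cite{WZ,MWZ,TBAZW,HM}. When such a region is flattened onto a line,
a Hermitian ensemble is expected to appear. In this work we determine which ones
do.

In both classes, an $N\times N$ matrix is given a weight of the form
$\exp\{-N\sum_i V(z_i)\}$, where the $z_i$ are its eigenvalues. As $N\to\infty$
the eigenvalues follow the equilibrium measure of the potential $V$. For
Hermitian matrices and the potential $x^2/2\sigma^2$, this is the semicircle law
\begin{equation}\label{sc}
\frac{1}{2\pi\sigma^2}\sqrt{4\sigma^2-x^2}\;\chi_{[-2\sigma,2\sigma]}(x)\,dx .
\end{equation}
For normal matrices we take the potentials of Wiegmann, Zabrodin and their
collaborators,
\begin{equation}\label{V}
V(z)=\frac{|z|^2-2\re p(z)}{t_0},\qquad p(z)=\sum_{j=1}^{n+1}t_jz^j,\qquad t_0>0 .
\end{equation}
Following Elbau and Felder \cite{EF}, we confine the spectrum to a cut-off set
$\Sigma$, the closure of a bounded open set. They proved that if $V$ has a
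non-degenerate absolute minimum on $\Sigma$ at the interior point $0$, and $t_0$
is small, then the equilibrium measure is uniform inside a simple polynomial
curve with exterior harmonic moments $t_j$. Here a \emph{simple polynomial curve}
of degree at most $n$ is the image of the unit circle under a map
\begin{equation}\label{h}
h(w)=rw+\sum_{j=0}^na_jw^{-j},\qquad r>0,
\end{equation}
which is injective on $|w|\ge1$.

Veneziani, Pereira and Marchetti \cite[Theorem 1]{VPM} followed these curves to
the critical value $t_2=1/2$ along the paths
\begin{equation}\label{path}
t_1=0,\qquad t_2=\frac{\sqrt{1-s}}2\,e^{is^{\Delta_2}\varphi},\qquad
t_j=s^{\Delta_j}\tau_j\quad(3\le j\le n+1),\qquad 0<s\le1 .
\end{equation}
For small $r$ and $\Delta_j\ge1$ they constructed the curves, and for
$\Delta_j>1$ they obtained the semicircle law as $s\to0$. In their conclusion
they asked what happens if the rates are unrestricted, and whether other limits
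occur. Earlier, Marshakov, Wiegmann and Zabrodin \cite[Sec.~6]{MWZ} had argued
formally that a flattening curve gives a density $M(x)\sqrt{(x-a)(b-x)}$ with
smooth $M$. More recently, Ameur and Byun \cite[Sec.~2.1]{AB} related the height
of a thin support to the limiting Hermitian density. They treat potentials that
are symmetric in the real axis and increase to their limit, and they assume that
the support has no singular boundary points and lies between two graphs.

We allow arbitrary complex coefficients and arbitrary rates. Throughout,
$N\to\infty$ is taken first, so our statements concern equilibrium measures. The
parameter $s$ tends to $0$ through an interval or a sequence. Polynomials
converge coefficientwise, compact sets in the Hausdorff metric, and measures
weakly. We write
\[
P=p',\qquad \bar P(z)=\overline{P(\bar z)},\qquad
P[z,\zeta]=\frac{P(z)-P(\zeta)}{z-\zeta},
\]
and use the last two notations for other functions as well.

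\medskip\noindent\textbf{Droplets.} Let $D$ be a compact set of area
$\pi t_0>0$ which is the support of its area measure
$d\mu=(\pi t_0)^{-1}\chi_D\,d^2z$. We call $D$ a \emph{droplet} of degree at
most $n$, with data $(t_0,P)$, if $\deg P\le n$ and
\begin{equation}\label{drop}
\bar z=P(z)+t_0G(z)\quad\text{for }z\in D,\qquad
G(z)=\int\frac{d\mu(\zeta)}{z-\zeta}.
\end{equation}
The support of the equilibrium measure of (\ref{V}) is a droplet if it avoids
$\partial\Sigma$. So is the closed interior of a simple polynomial curve, and if
the curve encloses the origin, its harmonic moments are the coefficients $t_j$
of $p$ (see Section \ref{Basic}).

\medskip\noindent\textbf{Degenerating Families.} To the data $(t_0,P)$ we
attach the polynomial
\begin{equation}\label{q}
q(z)=\frac{z-\bar P(P(z))}{t_0}.
\end{equation}
A family $(t_0(s),P_s)$ with $\deg P_s\le n$ \emph{degenerates to} a real
polynomial $W$ if
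\begin{equation}\label{deg}
t_0(s)\to0,\qquad P_s(z)\to z,\qquad q_s\to W'\qquad(s\to0).
\end{equation}

\medskip\noindent\textbf{The Hermitian Ensemble.} Suppose that the interior of
$\Sigma$ meets $\R$. Let $\mu_W$ be the equilibrium measure of $W$ on
$\Sigma\cap\R$, let $J_W\supset\supp\mu_W$ be its contact set (defined in
Section \ref{Eq}), and put
\begin{equation}\label{RW}
R_W(x)=\int W'[x,\xi]\,d\mu_W(\xi)-\tfrac14W'(x)^2 .
\end{equation}
This is the polynomial familiar from the Hermitian theory \cite{DKM}. We call $W$
\emph{regular with $m$ cuts} if $J_W=\supp\mu_W$, this set has $m$ components,
and the zeros of $R_W$ on it are simple.

\begin{theorem}\label{T1}
Let $(t_0(s),P_s)$ degenerate to $W$, and suppose that $J_W$ lies in the
interior of $\Sigma$. Fix $L\ge1$ with $\Sigma\subset\{|z|<L\}$, and let $\mu_s$
be the equilibrium measure of (\ref{V}) on $\Sigma$.
\begin{itemize}
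\item[1)] For small $s$, $\mu_s$ is the area measure of the droplet
\begin{equation}\label{shape}
D_s=\overline{\bigl\{x+iy:\ |x|<L,\ \ 4(y-c_s(x))^2<t_0(s)^2R_s(x)\bigr\}} .
\end{equation}
The functions $c_s$, $R_s$ are holomorphic in the disc $|x|<L$ and real on the
real axis, and $c_s\to0$, $R_s\to R_W$ uniformly in that disc.
\item[2)] $\mu_s\to\mu_W$. Moreover, the density of the projection of $\mu_s$ to
$\R$ converges uniformly to the density $\pi^{-1}\sqrt{\max(R_W,0)}$ of $\mu_W$.
\item[3)] If $W$ is regular with $m$ cuts, then for small $s$ the set $D_s$
consists of $m$ disjoint closed Jordan domains with analytic boundaries. If
$m=1$, its boundary is a simple polynomial curve $\gamma(s)$ of degree
$\deg P_s$, and $\gamma(s)\to\supp\mu_W$. Any family of simple polynomial curves
with the same data and the same limit equals $\gamma(s)$ for small $s$.
\end{itemize}
\end{theorem}

The second theorem shows that, along subsequences, (\ref{deg}) is forced by the
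collapse itself. It also lists the possible limits. Let $\mathcal W_n$ be the set
of real polynomials of degree at most $2n$ whose coefficient of $x^{2n}$ is
$\le0$.

\begin{theorem}\label{T2}
Let $n\ge2$.
\begin{itemize}
\item[1)] A real polynomial $W$ is the limit of a degenerating family with
$\deg P_s\le n$ if and only if $W\in\mathcal W_n$.
\item[2)] Let droplets $D_s$ of degree at most $n$, with $t_0(s)\to0$, converge
to an infinite compact set $K$. Then $K$ lies on a straight line. If this line is
$\R$, every sequence $s\to0$ has a subsequence along which the data degenerate
to some $W\in\mathcal W_n$. In that case the area measures converge to the
semicircle law (\ref{sc}) if and only if $q_s(z)\to z/\sigma^2$.
\item[3)] Let $a<b$. A probability measure $\mu$ is the limit of the area
measures inside simple polynomial curves of degree at most $n$ converging to
$[a,b]$ if and only if
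\begin{equation}\label{M}
d\mu=M(x)\sqrt{(x-a)(b-x)}\;\chi_{[a,b]}(x)\,dx,
\end{equation}
where $M$ is a real polynomial of degree at most $2n-2$ whose coefficient of
$x^{2n-2}$ is $\le0$.
\end{itemize}
\end{theorem}

For the paths (\ref{path}) the limit can be written down.

\begin{corollary}\label{Cor}
In (\ref{path}), let $\Delta_2\ge1$. For each $j\ge3$ assume either that
$\Delta_j\ge1$, or that $\Delta_j\ge1/2$ and $\re\tau_j=0$. Put
\begin{equation}\label{W1}
W_1(x)=\frac{x^2}2-2\sum_{j\ge3,\ \Delta_j=1}(\re\tau_j)\,x^j
-\frac12\Bigl(\sum_{j\ge3,\ \Delta_j=1/2}j\,(\im\tau_j)\,x^{j-1}\Bigr)^2 .
\end{equation}
\begin{itemize}
\item[1)] If $t_0(s)/s\to\kappa\in(0,\infty)$, the family degenerates to
$W=W_1/\kappa$. When $J_W$ is interior to $\Sigma$, the limit $\mu_W$ has the
form (\ref{sc}) if and only if $W_1=x^2/2$. For $W_1=x^2/2$, Theorem \ref{T1}
applies with $m=1$ to every $\kappa=r^2>0$ and every $\Sigma$ whose interior
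contains $[-2r,2r]$.
\item[2)] There is $r_0>0$ with the following property. Let $0<r<r_0$,
$t_0=r^2s$ and $\Sigma=\{|z|\le3r\}$. Then for all $s\in(0,1]$ the equilibrium
measure is uniform inside an analytic simple polynomial curve which encloses the
origin and has the harmonic moments (\ref{path}).
\end{itemize}
\end{corollary}

\begin{remark}
The corollary identifies the limit for $\Delta_j=1$, which was left open in
\cite{VPM}, and it removes the smallness of $r$ from the semicircle limit. For
imaginary moments the critical exponent is $1/2$ rather than $1$. We prescribe
the area, whereas \cite{VPM} prescribes the leading coefficient in (\ref{h}). Our
uniqueness statement concerns small $s$ and curves near the limiting segment.
\end{remark}

\begin{remark}
A normal potential of degree $n+1$ can thus produce a Hermitian potential of
degree $2n$. The reason is that a droplet of thickness $O(t_0)$ may bend by an
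amount of order $\sqrt{t_0}$, and the bending contributes the square in
(\ref{W1}). This cannot happen for potentials symmetric in the real axis. The
limit laws (\ref{M}) form a convex set of dimension $2n-2$.
\end{remark}

\begin{remark}
Two tools are borrowed. The defining polynomial of a droplet is built from the
exponential transform, as Gustafsson and Putinar do for quadrature domains
\cite{GP}; its zero set is the spectral curve of \cite{TBAZW}. The bound $2n$
and the sign condition come from Fatou's theorem, applied to
$z\mapsto\overline{P(z)}$. Counting the critical points of this map is an idea of
Khavinson and \'Swi\k{a}tek \cite{KS}, which Lee and Makarov \cite{LM} adapted
to the topology of droplets.
\end{remark}

The plan of the paper is as follows. Section \ref{Basic} collects facts on
equilibrium measures and polynomial curves. Section \ref{Def} constructs and
expands the defining polynomial, and Section \ref{Flat} deduces the shape of
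nearly flat droplets. Section \ref{Lim} determines the limiting potentials. The
proofs of the results above are completed in Section \ref{CD}. Examples and
conclusions follow in Sections \ref{Ex} and \ref{Con}, and Appendix \ref{App}
contains the proof of Lemma \ref{petal}.

\section{Basic Setting}\label{Basic}

\subsection{Equilibrium Measures}\label{Eq}

Let $U^\mu(z)=\int\log|z-\zeta|^{-1}d\mu(\zeta)$ and $I(\mu)=\int U^\mu d\mu$.
We use the following facts from \cite[Chapter I]{ST}. Let
$V:\Sigma\to(-\infty,\infty]$ be lower semicontinuous and finite on a set of
positive capacity. The energy $I(\mu)+\int Vd\mu$ has a unique minimizer among
probability measures on $\Sigma$, the equilibrium measure. With $E=V+2U^\mu$ and
$\ell=\int E\,d\mu$, it satisfies
\begin{equation}\label{EL}
E\ge\ell\ \text{ on $\Sigma$ outside a polar set},\qquad
E\le\ell\ \text{ on }\supp\mu ,
\end{equation}
and these conditions characterize it among probability measures of finite
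energy. The \emph{contact set} is $\{z\in\Sigma:E(z)\le\ell\}$. A potential $W$
on $\Sigma\cap\R$ is extended by $+\infty$ off $\R$. Finally, if probability
measures $\nu_s$ on a fixed compact set converge to $\nu$ and $z_s\to z$, then
\begin{equation}\label{desc}
\liminf I(\nu_s)\ge I(\nu),\qquad \liminf U^{\nu_s}(z_s)\ge U^\nu(z).
\end{equation}

\begin{lemma}\label{stab}
Let $V_s$ and $V_*$ be potentials on $\Sigma$, uniformly bounded below, with
equilibrium measures $\mu_s$, $\mu_*$ and constants $\ell_s$, $\ell_*$. Assume
that $\liminf V_s(z_s)\ge V_*(z)$ whenever $z_s\to z$, and that the upper limit
of the minimal energies of $V_s$ is at most the minimal energy of $V_*$. Then
$\mu_s\to\mu_*$ and $\ell_s\to\ell_*$. If $\nu_s\to\mu_*$ are probability
measures on $\Sigma$, and $z_s\in\Sigma$ satisfy
\[
\limsup\,\bigl(V_s(z_s)+2U^{\nu_s}(z_s)\bigr)\le\ell_* ,
\]
then the limit points of $z_s$ lie in the contact set of $V_*$. In particular
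this holds for $z_s\in\supp\mu_s$.
\end{lemma}

\pf Suppose $\mu_s\to\nu$ along a sequence. The first assumption, with
Skorokhod's representation and Fatou's lemma, gives
$\liminf\int V_sd\mu_s\ge\int V_*d\nu$. By (\ref{desc}) and the second
assumption, $\nu$ minimizes the energy of $V_*$. Hence $\nu=\mu_*$ and the
minimal energies converge. Each of the two terms of the energy obeys its own
lower bound, so each converges. Thus $\ell_s=2I(\mu_s)+\int V_sd\mu_s\to\ell_*$.
The remaining claims follow from (\ref{desc}) and (\ref{EL}). $\Box$

\subsection{Droplets and Polynomial Curves}

The next two lemmas are known \cite{EF,HM,LM}. We include short proofs in the
form we need.

\begin{lemma}\label{unif}
If the equilibrium measure $\mu$ of (\ref{V}) is supported in the interior of
$\Sigma$, it is the area measure of a droplet with data $(t_0,p')$.
\end{lemma}

\pf Let $z\in D=\supp\mu$ and $\rho<\operatorname{dist}(D,\partial\Sigma)$.
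Polar sets have zero length, so by (\ref{EL}) the mean of $E$ over the circle
$|\zeta-z|=\rho$ is at least $E(z)$. By Jensen's formula this says that
\[
2\int_0^\rho\mu(\{|\zeta-z|\le\tau\})\,\frac{d\tau}\tau\le\frac{\rho^2}{t_0}.
\]
Hence $\mu$ has a bounded density, and $E\in C^1\cap W^{2,2}_{\rm loc}$. Every
point of $D$ is a local minimum of $E$, so
\begin{equation}\label{dE}
t_0\,\partial_zE=\bar z-P(z)-t_0G(z)
\end{equation}
vanishes on $D$. It follows that $\Delta E=0$ almost everywhere on $D$, which
means that the density is $1/\pi t_0$ there. $\Box$

\medskip
For a droplet we put $S=P+t_0G$. This function is continuous on $\C$,
holomorphic off $D$, and equal to $\bar z$ on $D$. Outside $D$ it is the Schwarz
function of $\partial D$. Comparing $D$ with the disc of the same area centred at
$z$, we get
\begin{equation}\label{Gb}
|t_0G(z)|\le2\sqrt{t_0},\qquad z\in\C .
\end{equation}

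\begin{lemma}\label{curve}
The closed interior of a simple polynomial curve $\gamma$ of degree at most $n$
is a droplet of degree at most $n$. If $\gamma$ encloses $0$, then
$jt_j=\frac1{2\pi i}\oint_\gamma\bar z\,z^{-j}dz$. Conversely, if a droplet is a
closed Jordan domain with analytic boundary, then this boundary is a simple
polynomial curve of degree $\deg P$.
\end{lemma}

\pf For $z$ inside $\gamma$ the Cauchy--Pompeiu formula gives
\[
\bar z-t_0G(z)=\frac1{2\pi i}\oint_\gamma\frac{\bar\zeta\,d\zeta}{\zeta-z}.
\]
On $\gamma$ we have $\bar\zeta=\bar h(1/h^{-1}(\zeta))$. This function is
holomorphic outside $\gamma$, continuous up to $\gamma$, and $O(|\zeta|^n)$ at
infinity. The integral therefore equals its polynomial part, which we call $P$.
Expansion at $z=0$ gives the moments.

Conversely, let $h(w)=rw+\sum_{j\ge0}a_jw^{-j}$ be the exterior Riemann map.
Then $S\circ h$ is holomorphic in $|w|>1$, has a pole of order $\deg P$ at
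infinity, and has boundary values $r/w+\sum_j\bar a_jw^j$. Comparing Fourier
coefficients shows that the series stops at $j=\deg P$. $\Box$

\section{Defining Polynomial}\label{Def}

No regularity of $\partial D$ is assumed in this section. For $z\ne w$, and also
for $z=w\notin D$, put
\[
\Lambda(z,w)=\frac1\pi\int_D\frac{d^2\zeta}{(z-\zeta)(\bar w-\bar\zeta)} .
\]
The function $e^{-\Lambda}$ is the exponential transform of $D$.

\begin{proposition}\label{poly}
For each droplet $D$ of degree at most $n$ there is a polynomial $F$, of degree
at most $n+1$ in each variable, such that
\begin{equation}\label{F}
F(z,\bar w)=\bigl(S(z)-\bar w\bigr)\bigl(\overline{S(w)}-z\bigr)e^{\Lambda(z,w)}
\end{equation}
wherever $\Lambda$ is defined. The values $F(z,\bar z)$ are real, and
\begin{equation}\label{DF}
D=\overline{\{z:F(z,\bar z)<0\}} .
\end{equation}
For $z\notin D$ we have $F(z,S(z))=0$, and $F(z,\bar z)=0$ if and only if
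$S(z)=\bar z$.
\end{proposition}

\pf Call the right side of (\ref{F}) $\Phi(z,w)$, and note that
$\Phi(w,z)=\overline{\Phi(z,w)}$. Fix $w$. On $\C\setminus\{w\}$ the functions
$S$ and $\Lambda(\cdot,w)$ are continuous and belong to $W^{1,2}_{\rm loc}$, with
$\bar\partial S=\chi_D$ and $\bar\partial\Lambda=\chi_D/(\bar w-\bar z)$. Since
$S(z)=\bar z$ on $D$,
\[
\bar\partial_z\Phi=\bigl(\overline{S(w)}-z\bigr)e^\Lambda\chi_D(z)
\Bigl(1+\frac{S(z)-\bar w}{\bar w-\bar z}\Bigr)=0 .
\]
If $w\notin D$ there is no singularity at $z=w$. If $w\in D$, then
$|\Lambda|\le2\log|z-w|^{-1}+O(1)$, $\overline{S(w)}-z=w-z$ and
$S(z)-\bar w\to0$ as $z\to w$. So $\Phi=o(|z-w|^{-1})$ and the singularity is
removable. By its growth, $\Phi(\cdot,w)$ is a polynomial of degree at most
$n+1$. By symmetry $\Phi(z,\cdot)$ is such a polynomial in $\bar w$. Lagrange
interpolation in $z$ at $n+2$ points outside $D$ now gives $F$.

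For $z\notin D$, (\ref{F}) gives $F(z,S(z))=0$ and
$F(z,\bar z)=|S(z)-\bar z|^2e^{\Lambda(z,z)}\ge0$. For distinct $z,w\in D$ it
gives $F(z,\bar w)=-|z-w|^2e^{\Lambda(z,w)}$. We claim that
$|\im\Lambda|\le\pi/2$, a bound known from operator theory \cite{Cl}. Indeed,
the substitution $\zeta=z+(w-z)\xi$ turns the imaginary part of the integrand
into $\im\xi/(|\xi|^2|\xi-1|^2)$. This is odd under conjugation, and its integral
over the upper half-plane is
\[
\int_0^\infty\frac{2\pi\,dy}{1+4y^2}=\frac{\pi^2}2 .
\]
The claim follows, and so $\re F(z,\bar w)\le0$ for distinct $z,w\in D$. As $D$
has no isolated points, $F(z,\bar z)\le0$ on $D$. The polynomial $F$ is not
zero, so $\{F(z,\bar z)=0\}$ has zero area. Since $D$ is the support of its area
measure, (\ref{DF}) follows. $\Box$

\medskip
We next expand $F$ in powers of $t_0$. We write $\|\cdot\|$ for the largest
modulus of a coefficient of a polynomial.

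\begin{proposition}\label{expand}
Let $D\subset\{|z|\le L\}$ be a droplet of degree at most $n$ with
$\|P\|\le C$. Then, coefficientwise,
\begin{equation}\label{F1}
F(z,w)=(P(z)-w)(\bar P(w)-z)
+t_0\int\bigl(P[z,\zeta]\,\bar P[w,\bar\zeta]-1\bigr)d\mu(\zeta)
+O\bigl(t_0^2\|P''\|\bigr).
\end{equation}
With $\varepsilon=\|P-\id\|$, and for $z,u$ in a bounded set,
\begin{equation}\label{F2}
-F(z,P(z)+u)=u^2-t_0\,u\,q(z)+t_0^2\int q[z,\zeta]\,d\mu(\zeta)
+O\bigl(\varepsilon(|u|^2+t_0^2)\bigr).
\end{equation}
The constants depend only on $n$, $L$, $C$ and that bounded set.
\end{proposition}

\pf Put $A=P(z)-w$, $B=\bar P(w)-z$ and
$H=\int(z-\zeta)^{-1}(w-\bar\zeta)^{-1}d\mu(\zeta)$. Write $G=G(z)$ and
$\bar G=\bar G(w)$. For $|z|,|w|>L$, equation (\ref{F}) reads
\[
F=(A+t_0G)(B+t_0\bar G)e^{t_0H}=AB+t_0(ABH+A\bar G+BG)+t_0^2\Phi_2,
\]
where
\[
\Phi_2=G\bar Ge^{t_0H}+(A\bar G+BG)\frac{e^{t_0H}-1}{t_0}
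+AB\,\frac{e^{t_0H}-1-t_0H}{t_0^2}.
\]
Let $[\cdot]_+$ keep those terms of a Laurent series in which the powers of both
$z$ and $w$ are nonnegative. Then $F=[F]_+$. We have
$[A\bar G]_+=[BG]_+=-1$. Since $AB=P(z)\bar P(w)-zP(z)-w\bar P(w)+zw$, we also
have
\[
[ABH]_+=\int P[z,\zeta]\,\bar P[w,\bar\zeta]\,d\mu(\zeta)+1 .
\]
If $P$ is replaced in $A$ and $B$ by its affine part, all terms of $\Phi_2$ have
total degree at most $-2$, so that $[\Phi_2]_+=0$. On the torus $|z|=|w|=L+1$
this replacement changes $\Phi_2$ by $O(\|P''\|)$. Cauchy's estimates give
(\ref{F1}).

Now let $w=P(z)+u$. The polynomial $\bar P[\cdot,\cdot]-1$ has coefficients
$O(\varepsilon)$. Therefore
\[
AB=-u\bigl(\bar P(P(z)+u)-z\bigr)=t_0\,u\,q(z)-u^2+O(\varepsilon|u|^2).
\]
For $\zeta\in D$ we have $\bar\zeta=P(\zeta)+t_0G(\zeta)$. Taylor's formula and
(\ref{Gb}) give
\[
P[z,\zeta]\,\bar P[w,\bar\zeta]=P[z,\zeta]\,\bar P[P(z),P(\zeta)]
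+t_0G(\zeta)\psi_z(\zeta)+O\bigl(\varepsilon(|u|+t_0)\bigr),
\]
where $\psi_z$ is a polynomial in $\zeta$ of bounded degree with coefficients
$O(\varepsilon)$. The first term on the right is
$(\bar P\circ P)[z,\zeta]=1-t_0\,q[z,\zeta]$. For the second we symmetrize:
\[
\int G\,\psi_z\,d\mu=\frac12\iint\psi_z[\zeta,\zeta']\,d\mu(\zeta)\,d\mu(\zeta')
=O(\varepsilon).
\]
Inserting these estimates in (\ref{F1}) proves (\ref{F2}). $\Box$

\section{Nearly Flat Droplets}\label{Flat}

\subsection{Shape}

Put $f=\bar P\circ P-\id=-t_0q$. Since $\bar f=P\circ\bar P-\id$, we have
\begin{equation}\label{real}
\bar f(P(z))=f(z)\,P[z+f(z),z].
\end{equation}
Consequently, if $P_s\to\id$ and $f_s/\delta_s$ converges for some numbers
$\delta_s>0$, then the limit is a \emph{real} polynomial.

\begin{proposition}\label{flat}
Let $D_s\subset\{|z|<L\}$, $L\ge1$, be droplets of degree at most $n$ with
$t_0\to0$ and $P_s\to\id$, and let $\mu_s$ be their area measures. For small
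$s$, $D_s$ has the form (\ref{shape}). Here $c_s$, $R_s$ are holomorphic near
$|x|\le L$ and real on the real axis, and $c_s$ and $t_0^2R_s$ tend to $0$
uniformly. Moreover:
\begin{itemize}
\item[(a)] Suppose that $q_s\to W'$ and $\mu_s\to\mu$. Then, uniformly for
$|x|\le L$,
\[
R_s(x)\to R(x):=\int W'[x,\xi]\,d\mu(\xi)-\tfrac14W'(x)^2 ,
\]
and $\bar z-P_s(z)=O(t_0)$ uniformly on $D_s$. The measure $\mu$ lives on $\R$
and has density $\pi^{-1}\sqrt{\max(R,0)}$, which is the uniform limit of the
densities of the projections of $\mu_s$. Its Cauchy transform satisfies
\begin{equation}\label{loop}
\bigl(G(z)-\tfrac12W'(z)\bigr)^2=-R(z),\qquad z\notin\supp\mu .
\end{equation}
\item[(b)] If $\|q_s\|\to\infty$, then along a subsequence the sets $D_s$
accumulate at only finitely many points.
\end{itemize}
\end{proposition}

\pf Let $\mathcal F_s(x,y)=F_s(x+iy,x-iy)$, a real polynomial which we consider
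for complex $x,y$. By (\ref{F1}), $\mathcal F_s\to4y^2$. By Rouch\'e's theorem,
for $x$ near the disc $|x|\le L$ the function $\mathcal F_s(x,\cdot)$ has exactly
two zeros $y_\pm(x)$ in $|y|\le L$, and they tend to $0$ uniformly. The symmetric
functions
\[
c_s=\tfrac12(y_++y_-),\qquad R_s=t_0^{-2}(y_+-y_-)^2
\]
are holomorphic in $x$ and real for real $x$. On the real square
$|x|,|y|\le L$, $\mathcal F_s$ is the product of $4(y-c_s)^2-t_0^2R_s$ and a
continuous real function without zeros. That function is positive at $y=L$,
hence everywhere. Now (\ref{shape}) follows from (\ref{DF}).

To locate $y_\pm$ we use the variable $u=x-iy-P_s(x+iy)$, which converges to
$-2iy$. For $|x|\le L$ and $|u|\le1$ this relation has a holomorphic inverse
$y=Y_s(x,u)$, and $Y_s\to iu/2$ uniformly.

(a) Put $u=t_0\eta$ in (\ref{F2}), with $z=x+iY_s(x,u)\to x$. We obtain
\[
-t_0^{-2}\mathcal F_s\bigl(x,Y_s(x,t_0\eta)\bigr)\longrightarrow
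\bigl(\eta-\tfrac12W'(x)\bigr)^2+R(x),
\]
uniformly for $|x|\le L$ and bounded $\eta$. Hence $y_\pm=Y_s(x,t_0\eta_\pm)$,
where the $\eta_\pm$ are bounded and $(\eta_+-\eta_-)^2\to-4R$ uniformly. Since
$y_+-y_-=(i/2+o(1))\,t_0(\eta_+-\eta_-)$, we get $R_s\to R$. At a point of $D_s$,
$y$ lies between $y_-$ and $y_+$, so $u=\bar z-P_s(z)$ is $O(t_0)$ there.

The vertical section of $D_s$ over $x$ has length $t_0\sqrt{\max(R_s,0)}$. This
proves the statements about densities on $[-L,L]$. A fixed nonreal $z$ lies
outside $D_s$ for small $s$, so $F_s(z,P_s(z)+t_0G_s(z))=0$. Dividing by $t_0^2$
and using (\ref{F2}) gives (\ref{loop}), first for nonreal $z$ and then by
continuity. In particular $R\le0$ on $\R\setminus\supp\mu$, so the formula for
the density holds on all of $\R$.

(b) Let $\delta_s=\|f_s\|$. Then $\delta_s\to0$ and $t_0/\delta_s\to0$. Along a
subsequence $t_0q_s/\delta_s\to\psi$, where $\psi\ne0$, and $\psi$ is real by
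(\ref{real}). With $u=\delta_s\eta$, (\ref{F2}) gives
$-\delta_s^{-2}\mathcal F_s\to\eta^2-\eta\,\psi(x)$. As in (a), it follows that
$t_0^2R_s/\delta_s^2\to-\psi^2/4$ uniformly. But $R_s(x)\ge0$ when
$x+iy\in D_s$. So the $D_s$ accumulate only at real zeros of $\psi$. $\Box$

\subsection{Limits with One Cut}

\begin{lemma}\label{onecut}
In the situation of Proposition \ref{flat}(a), $\mu$ is the semicircle law
(\ref{sc}) if and only if $W'(z)=z/\sigma^2$. If the $D_s$ are connected and
converge to $[a,b]$, $a<b$, then $\mu$ has the form (\ref{M}) for a real
polynomial $M$, and
\begin{equation}\label{GM}
\tfrac12W'(z)-G(z)=\pi M(z)\sqrt{(z-a)(z-b)},
\end{equation}
where the root behaves like $z$ at infinity. In particular $M$ is determined by
$W$, $a$ and $b$. Also $\deg W=\deg M+2$, and the leading coefficients of $W$ and
$M$ have the same sign.
\end{lemma}

\pf If $W'=z/\sigma^2$, then $R=\sigma^{-2}-x^2/4\sigma^4$, which gives
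(\ref{sc}). Conversely, the Cauchy transform of (\ref{sc}) satisfies
$\sigma^2G^2-zG+1=0$. Together with (\ref{loop}), this shows that
$(W'-z/\sigma^2)G$ is a polynomial. Since $G$ is not rational,
$W'=z/\sigma^2$.

If $D_s$ is connected, its projection is an interval on which $R_s\ge0$. Hence
$R\ge0$ on $[a,b]$. By (\ref{loop}), $R\le0$ on the rest of $\R$, and all zeros
of $R$ in $\C\setminus[a,b]$ have even order. As $R\not\equiv0$, the zeros of odd
order are exactly $a$ and $b$. Taking the square root of (\ref{loop}) on
$\C\setminus[a,b]$ gives (\ref{GM}) with a real polynomial $M$, and Stieltjes
inversion gives (\ref{M}). The last assertions follow because $G(z)=O(1/z)$.
$\Box$

\section{Limiting Potentials}\label{Lim}

The polynomial $q$ can have degree $n^2$, and the coefficients of $P_s-\id$ may
vanish at unrelated rates. We must therefore rule out cancellations that would
leave a term of high degree dominant. The next lemma, proved in Appendix
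\ref{App}, does this after a change of scale.

\begin{lemma}\label{petal}
Let $P(z)=z+O(z^2)$ be a polynomial with $2\le\deg P\le n$, and write
$\bar P(P(z))=z+cz^{k+1}+O(z^{k+2})$ with $c\ne0$. Then $c$ is real and
$k\le2n-2$. If $k=2n-2$, then $c>0$.
\end{lemma}

\begin{proposition}\label{class}
Let $n\ge2$. A real polynomial $W$ satisfies (\ref{deg}) for some family with
$\deg P_s\le n$ if and only if $W\in\mathcal W_n$.
\end{proposition}

\pf Assume (\ref{deg}) and suppose that $d=\deg W'\ge2n-1$. We must show that
$d=2n-1$ and that the leading coefficient of $W'$ is negative. Write
$P_s=\sum b_jz^j$ and $f_s=\sum e_jz^j$. Since $d\ge3$, $P_s$ is not affine for
small $s$. Define $\rho=\rho_s>0$ by
\[
\max_{2\le j\le n}|b_j|\rho^{j-1}=1 .
\]
Then $\rho\to\infty$. Along a subsequence, $P_s(\rho z)/\rho$ converges to a
polynomial $P_*=z+O(z^2)$ with $2\le\deg P_*\le n$, and
\[
\frac{f_s(\rho z)}\rho=\sum_je_j\rho^{j-1}z^j\longrightarrow
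f_*=\bar P_*\circ P_*-\id .
\]
By (\ref{deg}) the ratios $e_j/e_d$ are bounded, and $e_d\rho^{d-1}$ converges.
Hence $e_j\rho^{j-1}=O(\rho^{j-d})\to0$ for $j<d$, so that $f_*=O(z^d)$. Lemma
\ref{petal} now forces $d=2n-1$ and $\lim e_d\rho^{d-1}>0$. In particular
$e_d/|e_d|\to1$. The leading coefficient of $W'$ is $-\lim e_d/t_0$, and so it is
negative.

Conversely, let $W\in\mathcal W_n$ have degree exactly $2n$. Let $T$ be the
polynomial part at infinity of $\sqrt{-2W}$, with its constant term removed. It
is real, it has degree $n$, and $\deg(2W+T^2)\le n$. Put
\begin{equation}\label{realize}
t_0=s,\qquad P_s(z)=z+i\sqrt s\,T(z)-\frac s2\bigl(W'(z)+T(z)T'(z)\bigr).
\end{equation}
Then $\deg P_s\le n$, and Taylor's formula gives
\[
\bar P_s\circ P_s=\id-s(W'+TT')+sTT'+O(s^{3/2}).
\]
Thus $q_s\to W'$. If $\deg W<2n$, we apply this construction to
$W-x^{2n}/j$ and let $j=j(s)\to\infty$ slowly enough. $\Box$

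\begin{remark}
If $W'(0)=0$ and $W''(0)>0$, these families obey the normalization of
\cite{EF,VPM}. Indeed $t_1=0$, and $1-4|t_2|^2=t_0q_s'(0)>0$ for small $s$.
\end{remark}

\section{Conformal Deformation}\label{CD}

It remains to connect (\ref{deg}) with the variational problem. The potential has
a narrow valley near the real axis, and $W$ is the limiting height of its floor.

\begin{lemma}\label{valley}
Assume (\ref{deg}). After adding a constant to each potential $V_s$, there are
smooth real functions $\beta_s\to0$ and $v_s\to W$, the convergence being uniform
on $[-L,L]$, such that for small $s$ and $|x|,|y|\le L$
\begin{equation}\label{val}
\frac{(y-\beta_s(x))^2}{t_0}\le V_s(x+iy)-v_s(x)\le
\frac{3(y-\beta_s(x))^2}{t_0}.
\end{equation}
Moreover $|y-\beta_s(x)|\le|\bar z-P_s(z)|$, where $z=x+iy$.
\end{lemma}

\pf Put $u=\bar z-P_s(z)$. Then $t_0\partial_xV_s=2\re u$ and
$t_0\partial_yV_s=-2\im u$, and the latter converges to $4y$ as a polynomial. So
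$2\le t_0\partial_y^2V_s\le6$ on the square, and $V_s$ has a unique minimum
$y=\beta_s(x)\to0$ on each vertical segment. With
$v_s(x)=V_s(x+i\beta_s(x))$, this gives (\ref{val}) and the last assertion.

At $z=x+i\beta_s(x)$ the number $u$ is real, and $v_s'(x)=2u/t_0$. Conjugating
$\bar z=P_s(z)+u$ we find
\[
z=\bar P_s(P_s(z)+u)+u=z-t_0q_s(z)+u\bigl(1+\bar P_s[\bar z,P_s(z)]\bigr).
\]
Hence $v_s'(x)=2q_s(z)/(2+o(1))\to W'(x)$ uniformly. We choose the constant so
that $v_s(0)=W(0)$. $\Box$

\subsection{Proof of Theorem \ref{T1}}

We apply Lemma \ref{stab} with $V_*=W$ on $\Sigma\cap\R$ and $V_*=\infty$
elsewhere. Its first assumption follows from (\ref{val}). For the second, push
$\mu_W$ forward by $x\mapsto x+i\beta_s(x)$. The image is supported in $\Sigma$
for small $s$, because $\supp\mu_W\subset J_W$ is interior. The map does not
decrease distances, so the image has energy at most
$I(\mu_W)+\int v_s\,d\mu_W$. This tends to the minimal energy of $W$.

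Therefore $\mu_s\to\mu_W$, and the supports $D_s$ accumulate only on $J_W$. For
small $s$ they are interior to $\Sigma$, so they are droplets by Lemma
\ref{unif}. Items 1) and 2) now follow from Proposition \ref{flat}(a).

Let $W$ be regular. By 2), $\supp\mu_W$ is the closure of $\{R_W>0\}$. It
consists of $m$ intervals, with $R_W$ positive inside each and simple zeros at
the ends. Enlarge them slightly to disjoint closed intervals $I_1,\dots,I_m$
containing no further zero of $R_W$. For small $s$ the projection of $D_s$ lies
in $\bigcup I_j$. Since $R_s\to R_W$ with derivatives, $R_s$ has exactly two
zeros in each $I_j$; they are simple, and $R_s$ is positive precisely between
them. So over $I_j$ the equation $4(y-c_s)^2=t_0^2R_s$ defines a nonsingular
analytic Jordan curve, and $D_s$ is the union of the closed interiors of these
curves. If $m=1$, the curve converges to $[a,b]=\supp\mu_W$, and it is polynomial
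of degree $\deg P_s$ by Lemma \ref{curve}.

To prove uniqueness, let $\tilde D_s$ be the closed interiors of another such
family, and mark the associated objects by a tilde. Lemma \ref{onecut}, applied
to both families, shows that $\tilde\mu_s\to\mu_W$. Hence
$\tilde R_s\to R_W$. As in the previous paragraph, there is then a fixed
neighbourhood of $[a,b]$ in which all zeros of $\tilde F_s(z,\bar z)$ belong to
$\tilde D_s$.

By (\ref{dE}), the $C^1$ function $\tilde E_s=V_s+2U^{\tilde\mu_s}$ is constant
on $\tilde D_s$, with value
$\tilde\ell_s=\int V_s\,d\tilde\mu_s+2I(\tilde\mu_s)$. Proposition
\ref{flat}(a) and Lemma \ref{valley} give $V_s(x+iy)=W(x)+o(1)$ on
$\tilde D_s$. Also $I(\tilde\mu_s)$ is at most the logarithmic energy of the
projection of $\tilde\mu_s$, which tends to $I(\mu_W)$ because the densities
converge uniformly. Thus $\limsup\tilde\ell_s\le\ell_*$.

Suppose that, along a sequence, the minimum of $\tilde E_s$ on $\Sigma$ is less
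than $\tilde\ell_s$. It is attained at a point $z_s\notin\tilde D_s$. By Lemma
\ref{stab} the $z_s$ accumulate only on $J_W=[a,b]$. So they are eventually
interior to $\Sigma$, and hence critical points of $\tilde E_s$. Then
$\tilde S(z_s)=\bar z_s$ by (\ref{dE}), and $\tilde F_s(z_s,\bar z_s)=0$ by
Proposition \ref{poly}. This puts $z_s$ in $\tilde D_s$, a contradiction.
Therefore $\tilde\mu_s$ satisfies (\ref{EL}) for small $s$, and
$\tilde\mu_s=\mu_s$. $\Box$

\subsection{Proof of Theorem \ref{T2}}\label{PT2}

Item 1) is Proposition \ref{class}.

For 2), note that $|P_s(z)-\bar z|\le2\sqrt{t_0}$ on $D_s$, by (\ref{Gb}).
Interpolating at points of $D_s$ that converge to $n+1$ distinct points of $K$,
we see that $P_s$ converges to a polynomial $P_*$, and then $P_*(z)=\bar z$ on
$K$. So $\bar P_*\circ P_*=\id$ on $K$, and hence everywhere. Thus $P_*$ is
affine. The set $\{P_*(z)=\bar z\}$ is a proper real affine subspace containing
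the infinite set $K$, that is, a line. If this line is $\R$, then $P_*=\id$.
Since $K$ is infinite, Proposition \ref{flat}(b) shows that $q_s$ is bounded as
$s\to0$. Its limit points are real by (\ref{real}), and they are derivatives of
elements of $\mathcal W_n$ by 1). The semicircle criterion follows from Lemma
\ref{onecut}, applied along the subsequences on which both $q_s$ and $\mu_s$
converge.

For 3), let simple polynomial curves converge to $[a,b]$. Their closed interiors
lie in their convex hulls, so these interiors also converge to $[a,b]$ and their
areas tend to $0$. They are droplets by Lemma \ref{curve}. By 2) and Lemma
\ref{onecut}, any limit $\mu$ has the stated form.

Conversely, let $\mu$ be as in (\ref{M}), and assume first that $M>0$ on
$[a,b]$. Define $W'/2$ as the polynomial part at infinity of
$\pi M(z)\sqrt{(z-a)(z-b)}$. Then $W\in\mathcal W_n$, and (\ref{GM}) holds by
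Cauchy's formula. The derivative of $W+2U^\mu$ on $\R$ is $W'-2\re G$. It
vanishes on $(a,b)$, has the sign of $M$ to the right of $b$, and has the sign of
$-M$ to the left of $a$. Choose $\delta>0$ with $M>0$ on
$[a-\delta,b+\delta]$, and let $\Sigma$ be the closed disc with this diameter. By
(\ref{EL}), $\mu=\mu_W$ and $J_W=[a,b]$. Take a family that degenerates to $W$,
as provided by 1). Item 2) of Theorem \ref{T1} shows that
$R_W=\pi^2M^2(x-a)(b-x)$, so $W$ is regular with one cut. Item 3) of that theorem
then supplies the curves.

If $M$ has zeros on $[a,b]$, we apply this to $M+1/j$, renormalized, and take a
diagonal sequence. Since $n\ge2$, adding a constant preserves the condition on
the coefficient of $x^{2n-2}$. $\Box$

\subsection{Proof of Corollary \ref{Cor}}

Write $P_s(z)=\lambda z+\alpha(z)$, where $\lambda=2t_2$ and
$\alpha=\sum_{j\ge3}jt_jz^{j-1}$. Then $|\lambda|^2=1-s$, $\lambda=1+O(s)$,
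$\alpha=O(\sqrt s)$ and $\alpha+\bar\alpha=O(s)$. Hence
\begin{equation}\label{fs}
f_s(z)=-sz+\bar\lambda\alpha(z)+\bar\alpha(\lambda z+\alpha(z))
=-sz+\alpha+\bar\alpha+\bar\alpha'\alpha+O(s^{3/2}),
\end{equation}
and so $-f_s/s\to W_1'$. Item 1) follows from Theorem \ref{T1} and Lemma
\ref{onecut}. For $W=x^2/2r^2$ we use the computation of Section \ref{PT2} with
constant $M$, which gives $J_W=[-2r,2r]$ and regularity.

For 2), substitute $rz$ for $z$. The cut-off becomes $\{|z|\le3\}$ and the data
become $t_0=s$ and $P_s(rz)/r=\lambda z+O(r)$. By (\ref{fs}), the new $q$ equals
$z+O(r)$, uniformly in $s\in(0,1]$. It suffices to prove the claim for all late
terms of any sequence along which $r\to0$ and $s\to s_*\in[0,1]$.

If $s_*=0$, Theorem \ref{T1} applies with $W=x^2/2$. The curve encloses the
origin because $F(0,0)=-t_0^2(1+o(1))<0$, by (\ref{F2}).

If $s_*>0$, the potentials converge uniformly to
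$(|z|^2-\re\lambda_*z^2)/s_*$, where $|\lambda_*|^2=1-s_*$. The equilibrium
measure of this potential on $\C$ is uniform on the ellipse
$|\bar z-\lambda_*z|\le s_*$ \cite[Prop.~6.4]{EF}, which lies in $|z|\le2$. By
(\ref{F1}) its defining polynomial is $|\bar z-\lambda_*z|^2-s_*^2$. By
Proposition \ref{poly} and (\ref{dE}), $E$ has no critical point outside the
ellipse, so the ellipse is the whole contact set. Lemmas \ref{stab} and
\ref{unif} show that the supports are eventually droplets. By (\ref{F1}), their
defining polynomials converge to that of the ellipse, whose gradient does not
vanish on its zero set. Each of these droplets is therefore bounded by a single
analytic Jordan curve around $0$.

In both cases Lemma \ref{curve} completes the proof. $\Box$

\section{Examples}\label{Ex}

In the first two examples $n=2$, and $t_1$, $t_2$ are as in (\ref{path}) with
$\Delta_2\ge1$. The formulas are checked by taking polynomial parts in
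(\ref{GM}), and $\Sigma$ is chosen as in Section \ref{PT2}.

\subsection{Degree 3 with a Real Moment}

Let $t_3=gs/6$ with real $g\ne0$, so that $W_1'=x-gx^2$. For $12g^2r^2<1$ put
\[
\theta=\sqrt{1-8g^2r^2},\qquad c=\frac{1-\theta}{2g},\qquad t_0=r^2\theta s .
\]
The curves collapse onto $[c-2r,c+2r]$, and the limiting density is the tilted
semicircle
\[
\frac{\theta-g(x-c)}{2\pi r^2\theta}\sqrt{4r^2-(x-c)^2}.
\]
The threshold for $r$ is sharp. Suppose that simple polynomial curves with these
moments, and any areas, converge to a segment $[c-2r,c+2r]$. By Theorem \ref{T2}
and Lemma \ref{onecut}, along a subsequence (\ref{GM}) holds with $W'$ a positive
multiple of $W_1'$. This forces $c-gc^2=2gr^2$, and $M$ is a positive multiple of
$1-2gc-g(x-c)$. Since $(1-2gc)^2=1-8g^2r^2$, the condition $M\ge0$ on the segment
gives $12g^2r^2\le1$.

\subsection{Degree 3 with an Imaginary Moment}

Let $t_3=ig\sqrt s$ with real $g$. This term does not change $V$ on the real axis
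at all, yet $W_1=x^2/2-9g^2x^4/2$. For $108g^2r^2<1$ and
$t_0=r^2(1-54g^2r^2)s$, the curves collapse onto $[-2r,2r]$ with limiting density
\[
\frac{1-36g^2r^2-18g^2x^2}{2\pi r^2(1-54g^2r^2)}\sqrt{4r^2-x^2}.
\]
A cubic normal ensemble thus yields a quartic Hermitian one. By Theorem
\ref{T2}, no degenerating family of cubic ensembles yields a positive quartic
coefficient.

\subsection{Degree 4 with Two Cuts}

Let $W=x^4/4-gx^2/2$ with $g>2$, and take $t_0=s$ and $P_s=z-sW'(z)/2$. This is
the standard regular two-cut potential, with
$R_W=x^2\bigl(4-(x^2-g)^2\bigr)/4$. If $\Sigma$ is a large disc and $s$ is small,
the eigenvalues fill two analytic ovals. These collapse onto the two intervals on
which $g-2\le x^2\le g+2$.

\section{Conclusion}\label{Con}

For normal ensembles of fixed degree, the Hermitian limit is governed by the
single polynomial $(z-\bar p'(p'(z)))/t_0$. It stays bounded whenever droplets
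collapse onto an infinite subset of the real axis, and its limit is the
derivative of the Hermitian potential. The semicircle law corresponds to a linear
limit, and for $n\ge2$ it is one point in a $(2n-2)$-dimensional family of laws
on a given segment.

We have not treated droplets that touch the boundary of the cut-off, nor limits
in which $s$ depends on $N$.

\appendix
\section{Proof of Lemma \ref{petal}}\label{App}

We use the following classical facts \cite[\S10]{Mil}. Let
$g(z)=z+cz^{k+1}+\cdots$, $c\ne0$, be a polynomial. There are $k$ attracting
directions, namely the unit vectors $v$ with $cv^k<0$. Let $\mathcal A_v$ be the
set of points whose orbit tends to $0$ in the direction $v$ without reaching $0$.
These basins are pairwise disjoint, and each contains a critical point of $g$.

Take $g=\bar P\circ P$. Comparing the lowest terms in (\ref{real}) shows that $c$
is real, so the set of attracting directions is invariant under conjugation. Put
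$\omega(z)=\overline{P(z)}$. Then $g=\omega\circ\omega$, so $\omega$ commutes
with $g$. Since $\omega(z)=\bar z+O(|z|^2)$, it maps $\mathcal A_v$ into
$\mathcal A_{\bar v}$. Moreover
\[
g'(z)=\overline{P'(\omega(z))}\;P'(z).
\]
Hence, if $z\in\mathcal A_v$ is a critical point of $g$, then either $z$ or
$\omega(z)\in\mathcal A_{\bar v}$ is a zero of $P'$. Each set
$\mathcal A_v\cup\mathcal A_{\bar v}$ therefore contains one of the at most $n-1$
zeros of $P'$.

So the attracting directions fall into at most $n-1$ classes $\{v,\bar v\}$, and
$k\le2n-2$. In case of equality every class has two elements. Then $v=1$ is not
attracting, which means that $c>0$. $\Box$

\begin{thebibliography}{99}

\bibitem{AB} Y.~Ameur and S.-S.~Byun, Almost-Hermitian random matrices and
bandlimited point processes, Anal. Math. Phys. \textbf{13} (2023), 52.

\bibitem{Cl} K.~F.~Clancey, An exponential kernel associated with operators that
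have one-dimensional self-commutators, preprint (2018).

\bibitem{Deift} P.~Deift, \emph{Orthogonal Polynomials and Random Matrices: A
Riemann--Hilbert Approach}, Courant Lecture Notes 3, 1999.

\bibitem{DKM} P.~Deift, T.~Kriecherbauer and K.~T.-R.~McLaughlin, New results on
the equilibrium measure for logarithmic potentials in the presence of an external
field, J. Approx. Theory \textbf{95} (1998), 388--475.

\bibitem{EF} P.~Elbau and G.~Felder, Density of eigenvalues of random normal
matrices, Comm. Math. Phys. \textbf{259} (2005), 433--450; arXiv:math/0406604.

\bibitem{GP} B.~Gustafsson and M.~Putinar, An exponential transform and
regularity of free boundaries in two dimensions, Ann. Scuola Norm. Sup. Pisa
\textbf{26} (1998), 507--543.

\bibitem{HM} H.~Hedenmalm and N.~Makarov, Coulomb gas ensembles and Laplacian
growth, Proc. London Math. Soc. \textbf{106} (2013), 859--907.

\bibitem{KS} D.~Khavinson and G.~\'Swi\k{a}tek, On the number of zeros of certain
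harmonic polynomials, Proc. Amer. Math. Soc. \textbf{131} (2003), 409--414.

\bibitem{LM} S.-Y.~Lee and N.~Makarov, Topology of quadrature domains, J. Amer.
Math. Soc. \textbf{29} (2016), 333--369.

\bibitem{MWZ} A.~Marshakov, P.~Wiegmann and A.~Zabrodin, Integrable structure of
the Dirichlet boundary problem in two dimensions, Comm. Math. Phys. \textbf{227}
(2002), 131--153.

\bibitem{Mil} J.~Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed.,
Princeton University Press, 2006.

\bibitem{ST} E.~B.~Saff and V.~Totik, \emph{Logarithmic Potentials with External
Fields}, Springer, 1997.

\bibitem{TBAZW} R.~Teodorescu, E.~Bettelheim, O.~Agam, A.~Zabrodin and
P.~Wiegmann, Normal random matrix ensemble as a growth problem, Nuclear Phys. B
\textbf{704} (2005), 407--444.

\bibitem{VPM} A.~M.~Veneziani, T.~Pereira and D.~H.~U.~Marchetti, Conformal
deformation from normal to Hermitian random matrix ensembles, arXiv:0909.0978
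(2009).

\bibitem{WZ} P.~Wiegmann and A.~Zabrodin, Conformal maps and integrable
hierarchies, Comm. Math. Phys. \textbf{213} (2000), 523--538.

\end{thebibliography}

\end{document}
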